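# Provable Reinforcement Learning with Trajectory Rewards in Low-Rank MDPs without a Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning (RL) tasks are scored once per episode, by a function of the whole trajectory that is not a sum of per-step rewards. For large state spaces, existing guarantees for such general rewards require a class containing the true transition kernel. We remove this requirement in low-rank Markov decision processes (MDPs): a class containing the true features suffices, and the next-state measures may be arbitrary.

We give a meta-algorithm, `Traj-RL`, and an estimation function, `Vote-LSR`, whose regret against all history-dependent policies is $\widetilde O(\sqrt K)$. The bound is polynomial in the rank, the horizon, the number of actions, the log-sizes of the feature and reward classes, and the eluder dimension of the rewards. The same theorem gives representation learning for factored MDPs with low-rank factors, with regret polynomial in the number of factors.

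## 1 Introduction

A rater scores a finished dialogue, and a verifier checks whether a completed run met its specification. Rewards like these depend on the trajectory as a whole, so the optimal policy may depend on the entire history. Chatterji et al. [6] proved $\sqrt K$ regret for such feedback when the state space is finite. For large state spaces, the known guarantees for general trajectory rewards assume a class containing the true transition kernel, and they pay for its size [7, 24].

Additive rewards need no such class. In a low-rank MDP, $P_h(\cdot\mid s,a)=\phi_h^*(s,a)^\top\mu_h(\cdot)$, and it is enough to have a class containing $\phi_h^*$ [10, 16]. The measures $\mu_h$, which describe how raw observations are generated, never have to be modeled. To our knowledge, it has remained open whether the same is true for trajectory rewards.

We show that it is. Our starting point is an idea that Chen, Zhang, Wang and Huang [8] developed for risk-sensitive RL. They plan in an augmented MDP but estimate only the original kernel, using least squares regression (LSR) on functions of the next state that the learner itself selects. They augment with the cumulative reward and assume a class of models or of return distributions. We augment with the entire history and assume neither.

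**Challenges.**

(i) No class of models, value functions or policies with finite covering numbers can serve this problem, even at rank one (Proposition 7.4).

(ii) Each history has its own regression target, and the fitted value is needed at one point determined by that same history. Features selected separately for each target can be accurate on average and wrong at exactly that point.

(iii) The targets are built from data, and there is no target class over which to take a union bound.

**Technical Contribution.**

(i) We define values by splicing together observations from different episodes. Each step uses independent data, obtained by rerunning earlier policies.

(ii) We predict with the median of a committee of features shared by all histories. For a given target, either a quarter of the committee can be discarded, or the error is bounded by a width that does not depend on the target.

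(iii) We prove that the data need refreshing only polylogarithmically often in $K$, although the learner cannot tell when the width of the true feature has become outdated.

Table 1 lists our results. They consist of **(i)** a regret bound for low-rank MDPs with trajectory rewards, **(ii)** a regret bound for factored low-rank MDPs with unknown features and unknown parents, and **(iii)** a lower bound that matches the dependence on $K$ and $d^\kappa A$.

**Table 1.** Here $d$ is the rank, $A$ the number of actions, $\kappa$ the number of parents, $G$ the number of candidate parent sets, and $d_E$ the eluder dimension of the rewards. The factor "poly" is a fixed polynomial in $d$, the horizon, the number of factors and logarithmic terms.

| Setting | Regret |
|---|---|
| Low-rank MDP (Corollary 7.1) | $\mathrm{poly}\cdot\sqrt{(dA+d_E)K}$ |
| Factored low-rank MDP (Corollary 7.2) | $\mathrm{poly}\cdot\sqrt{(Gd^\kappa A+d_E)K}$ |
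| Lower bound (Proposition 7.3) | $\Omega(\sqrt{d^\kappa AK})$ |

## 2 Related Works

**Trajectory rewards.** When aggregate feedback comes from per-step rewards and the objective is their sum, the usual Bellman equation still applies [9, 14]. The closest result for general rewards is that of Wang, Liu and Jin [24]. They also use a reward class of bounded eluder dimension, but their bound contains the log-size of a class of kernels. For risk measures of the return, the value-based results of [8, 23] assume a function class that is complete on the augmented MDP.

**Low-rank MDPs.** Likelihood methods require a class for $\mu_h$ as well as one for $\phi_h^*$ [2, 26]. Methods that require only the features treat additive Markov rewards and constraints [10, 15, 16].

**Factored MDPs.** Existing results use finitely valued factors [18, 19], a model class [21], or finitely valued latent factors with a reachability assumption [17]. The last of these also learns how the observation is divided into factors, which we take as given.

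**Borrowed tools.** State augmentation goes back to [5], planning on sampled trees to [11], and majority voting with halving to [13]. Concentration for history-indexed targets appears in [12], and comparisons between pairs of scopes in [19], both for finite spaces. We also use determinant doubling [1], barycentric spanners [4], the eluder argument [20] and the coverability potential [25].

## 3 Notations

We write $[N]=\{1,\dots,N\}$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. Unmarked norms are Euclidean for vectors and spectral for matrices. All spaces are standard Borel and all functions are measurable. Ties are broken in a fixed order. The symbol $\widetilde O$ hides factors polylogarithmic in $d,H,A,K$ and $1/\delta$, but not in the class sizes.

## 4 Problem Formulation

**Episodic process.** We use one model for both applications. At step $h\in[H]$ the history is $x_h=(a_1,o_1,\dots,a_{h-1},o_{h-1})$. The agent picks $a_h\in\mathcal A_h$, where $|\mathcal A_h|\le A$, and we write $u_h=(x_h,a_h)$. It then observes $o_h\sim P_h(\cdot\mid u_h)$ in a space $\mathcal O_h$.

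After the trajectory $\tau=x_{H+1}$, the agent receives one number $y\in[0,1]$ with conditional mean $R^*(\tau)$. Each episode uses fresh randomness. Let $J(\pi)=\mathbb E_\pi R^*(\tau)$, and let $J^*$ be its maximum over all history-dependent policies. $\mathrm{Regret}(K)$ is the sum of $J^*-J(\pi)$ over the policies run in the first $K$ episodes.

**Function approximation.** We call a function $g:\mathcal O_h\to[0,1]$ a *test*, and write $P_hg(u)=\int g\,dP_h(\cdot\mid u)$.

**Assumption 4.1 (Realizability).** The agent knows finite classes $\Phi_h$ of maps from $u_h$ to the unit ball of $\mathbb R^d$. For some $\phi_h^*\in\Phi_h$ and some unknown vector $\mu_h$ of finite signed measures,
$$P_h(\cdot\mid u)=\phi_h^*(u)^\top\mu_h(\cdot),\qquad \Big\|\int g\,d\mu_h\Big\|\le\sqrt d\ \text{ for every test } g.$$
The agent also knows a finite class $\mathcal R\ni R^*$ of $[0,1]$-valued functions of the trajectory.

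**Assumption 4.2 (Scopes).** Each $\phi\in\Phi_h$ reads at most $\kappa$ observations and at most one action from $u_h$, where $\kappa\ge1$. Their positions are fixed for $\phi$ and form its *scope*. At most $G$ different scopes occur in each $\Phi_h$.

Put $C=Gd^\kappa A$ and $|\Phi|=\max_h|\Phi_h|$.

Let $d_E$ be the eluder dimension of $\mathcal R$ at scale $1/\sqrt K$ [20]. This is the greatest length of a sequence $\tau^1,\tau^2,\dots$ such that, for some $\epsilon\ge1/\sqrt K$, every index $k$ admits $R,R'\in\mathcal R$ with
$$\sum_{i<k}(R-R')^2(\tau^i)\le\epsilon^2,\qquad |R-R'|(\tau^k)>\epsilon.$$
A known reward, however complicated, has $|\mathcal R|=1$ and $d_E=0$.

Infinite reward classes, such as the logistic class of [6], reduce to the finite case. Replace $y$ by a coin with bias $y$, and replace the class by a subset that is a $\delta/K$-cover in supremum norm. Moving $R^*$ to its nearest cover element changes the law of the $K$ episodes by at most $\delta$ in total variation, and the regret by at most $2\delta$.

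## 5 Augmented MDP and Bellman Residuals

Taking $x_h$ as the state gives an MDP with a terminal reward. Given $[0,1]$-valued functions $Q_h(u)$ and a reward $R$, define
$$V_h(x)=\max_aQ_h(x,a),\qquad V_{H+1}=R,$$
$$g_u=V_{h+1}(u,\cdot),\qquad e_h(u)=Q_h(u)-P_hg_u(u).$$

**Lemma 5.1 (Augmented value difference).** Every policy $\pi$ satisfies $V_1-\mathbb E_\pi R\ge\sum_h\mathbb E_\pi e_h(u_h)$. Equality holds for the greedy policy.

*Proof.* We have $\mathbb E_\pi e_h(u_h)=\mathbb E_\pi[Q_h(u_h)-V_{h+1}(x_{h+1})]$. Also $Q_h(u_h)\le V_h(x_h)$, with equality for greedy actions. Sum over $h$. ∎

The augmented MDP need not have finite rank. However, each *fixed* test satisfies
$$P_hg=\phi_h^{*\top}\theta_g,\qquad \theta_g=\int g\,d\mu_h.$$
Hence any recorded pair $(u^i,o^i)$ supplies an unbiased regression label $g_u(o^i)$ for the test $g_u$, even when $u$ has nothing to do with $u^i$. This extends the relabeling by return thresholds in [8] to relabeling by histories.

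## 6 Meta-Algorithm `Traj-RL`

The meta-algorithm calls an estimation function `Est`. This function assigns values $Q^c$ to finitely many *candidates* $c$, keeps track of which candidates are *eligible*, and may halt a round. Some candidate must be eligible whenever planning takes place.

**Algorithm 1: `Traj-RL`**

**Input:** `Est` and parameters $\Gamma,T$. Set $M=(T+1)(1+HT)$ and $\underline J=0$.

For each *phase* $n=1,4,16,\dots$, start with an empty list $\mathcal L$ of policies and do the following.

1. Run $T+1$ *rounds*, each consisting of three steps.
   - **Fresh data.** Separately for each $h$, run every entry of $\mathcal L$ once and store the pairs $(u_h,o_h)$ in a new dataset $\mathcal D_h$.
   - **Estimation.** `Est` builds all $Q^c$ from $\mathcal D_1,\dots,\mathcal D_H$. They stay fixed for the round.
   - **Optimistic planning.** For $k=1,\dots,n$, choose the eligible $c^k$ with the largest $V_1^c$. Run its greedy policy $\pi^k$, pass $(\tau^k,y^k)$ to `Est`, and append $\pi^k$ to $\mathcal L$. End the round early if `Est` halts or if $\sum_{i\le k}(\underline J-y^i)>\Gamma\sqrt n$.
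2. Among the rounds of this phase that ran all $n$ planned episodes, take the one with the largest mean feedback $\bar y$. Rerun its $n$ policies $M$ times, and set $\underline J=\bar y-\Gamma/\sqrt n$. Skip this step if there is no such round.

The baseline $\underline J$ limits the loss in rounds where optimism fails without the learner noticing.

**Theoretical Guarantees.** Fix $\delta\in(0,1)$ and let
$$\iota=\big\lceil\log(16dHAK^3|\Phi|^2/\delta)\big\rceil\ge3.$$
We assume $K\ge M$, since otherwise the bound below exceeds $K$. For the analysis, every phase with $n\le K$ is run to completion. These phases contain at most $(T+1)(1+\log_4K)\le K^2$ rounds, and the following conditions refer only to them.

Let $c^*$ be a distinguished candidate, unknown to the learner. A round is *clean* if `Est` does not halt it and $c^*$ is eligible in all its planned episodes.

**Condition 6.1 (Concentration).** In every round, $V_1^{c^*}\ge J^*-H/K$.

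**Condition 6.2 (General elliptical potential).** In every clean round and for every $k$,
$$\sum_{i\le k}\big(V_1^{c^i}-J(\pi^i)\big)\le\xi\sqrt n.$$

**Condition 6.3 (Few restarts).** In each phase, at most $T$ rounds are not clean.

**Theorem 6.4.** Suppose that Conditions 6.1–6.3 hold together with probability at least $1-\delta$, and set $\Gamma=\xi+H+\sqrt\iota$. Then, with probability at least $1-2\delta$,
$$\mathrm{Regret}(K)\le56\,(T+1)\,\Gamma\sqrt{HK}.$$

The proof is in Appendix A.

### 6.1 Estimation by the Committee LSR Approach

We now define `Vote-LSR`. Its parameters are
$$\lambda=16\iota,\qquad \rho^2=2\big((H+3)\iota+4d+\log|\mathcal R|\big),$$
$$\gamma=\rho^2+\lambda d,\qquad \beta=\sqrt{6\gamma},\qquad \iota_R=\iota+\log|\mathcal R|.$$
It keeps a *committee* $\widehat\Phi_h$ for each step, initially $\Phi_h$. Committees persist across phases and change only between rounds. When $h$ is fixed, we write $N=|\widehat\Phi_h|$.

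**Voting.** For a test $g$ and a member $\phi\in\widehat\Phi_h$, let
$$\mathrm{Err}_\phi(g)=\min_\theta\sum_{(u,o)\in\mathcal D_h}\big(g(o)-\phi(u)^\top\theta\big)^2+\lambda\|\theta\|^2,$$
with minimizer $\hat\theta_\phi(g)$. We say that $\phi$ *fits* $g$ if
$$\mathrm{Err}_\phi(g)\le\min_{\phi'\in\widehat\Phi_h}\mathrm{Err}_{\phi'}(g)+\gamma.$$
The test is *contested* if fewer than $3N/4$ members fit it. The prediction $\widehat P_hg(u)$ is the lower median of $\phi(u)^\top\hat\theta_\phi(g)$ over the committee.

**Widths.** For $\phi,\psi\in\widehat\Phi_h$, let $v_{\phi,\psi}(u)=(\phi(u),\psi(u))\in\mathbb R^{2d}$, and define
$$\Sigma_{\phi,\psi}=\lambda I+\sum_{(u,o)\in\mathcal D_h}v_{\phi,\psi}(u)v_{\phi,\psi}(u)^\top,\qquad w_{\phi,\psi}(u)=\|v_{\phi,\psi}(u)\|_{\Sigma_{\phi,\psi}^{-1}}\le1.$$
Let $W_\psi(u)$ be the $\lceil N/4\rceil$-th largest of the numbers $w_{\phi,\psi}(u)$, $\phi\in\widehat\Phi_h$.

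**Values.** A candidate is a tuple $c=(\psi_1,\dots,\psi_H,R)\in\prod_h\widehat\Phi_h\times\mathcal R$. Start from $V_{H+1}^c=R$ and, in the notation of Section 5, set
$$Q_h^c(u)=\begin{cases}1&\text{if }g_u^c\text{ is contested},\\ \mathrm{clip}_{[0,1]}\big(\widehat P_hg_u^c(u)+\beta W_{\psi_h}(u)\big)&\text{otherwise.}\end{cases}$$

**Eligibility.** The following rules use only the planned episodes completed so far in the current round.

- A pair $(\phi,\psi)$ at step $h$ is *stale* if $\sum_iw_{\phi,\psi}(u_h^i)^2>3\iota$.
- A member $\psi$ is *active* if $(\phi,\psi)$ is stale for fewer than $N/8$ members $\phi$.
- A reward $R$ is *active* if $\sum_i(R(\tau^i)-y^i)^2$ is within $\iota_R$ of its minimum over $\mathcal R$.
- A candidate is eligible if all its components are active.

**Halting.** After planned episode $k$, the function halts in either of two cases.

- The test $g^{c^k}_{u_h^k}$ is contested for some $h$. We then call the episode contested. For the first such $h$, the next round's committee consists of the members that fit this test.
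- Some committee has no active member.

**Theorem 6.5.** Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, `Vote-LSR` satisfies Conditions 6.1–6.3 with $c^*=(\phi_1^*,\dots,\phi_H^*,R^*)$ and
$$\xi=103H\beta\sqrt{C\iota\log(1+K)}+12\sqrt{d_E\iota_R},$$
$$T=\Big\lceil H\big(1+16d\log_2(1+K^2)\big)\big(1+\log_{4/3}|\Phi|\big)\Big\rceil.$$
Consequently, let $\ell=\log(e|\Phi|)$ and $D=(d+H)\ell+\log|\mathcal R|$. With probability at least $1-2\delta$,
$$\mathrm{Regret}(K)=\widetilde O\Big(dH^{3/2}\ell\sqrt{D\,(H^2\ell\,C+d_E)\,K}\Big).\tag{1}$$

The proof is in Appendix B. The bound involves no complexity measure of $\mu_h$ and no reachability parameter.

## 7 Applications and Lower Bounds

### 7.1 Low-Rank MDPs

A low-rank MDP with a fixed initial state is the case $o_h=s_{h+1}$ and $\kappa=G=1$. A random initial state costs one extra step with a constant feature.

**Corollary 7.1.** In a low-rank MDP with trajectory rewards, (1) holds with $C=dA$. In particular, every known trajectory reward can be optimized with regret
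$$\widetilde O\big(d^{3/2}H^{5/2}\ell^2\sqrt{(d+H)AK}\big).$$

### 7.2 Factored Low-Rank MDPs

Let the state have $m$ coordinates in arbitrary spaces. Given $(s,a)$, suppose the coordinates of the next state are independent, with
$$s'[j]\sim\phi_{h,j}^*(s[Z_j],a)^\top\mu_{h,j},\qquad |Z_j|=\kappa.$$
Suppose each factor satisfies Assumption 4.1, and each candidate feature reads $\kappa$ coordinates and the action. The joint kernel can have rank $d^m$.

Reveal the next state one coordinate at a time, with a single dummy action between coordinates. This leaves all policies and values unchanged and gives a process of the form in Section 4.

**Corollary 7.2.** In a factored low-rank MDP, (1) holds with $H$ replaced by $mH$ and $C=Gd^\kappa A$. Here $G=1$ if the parent sets are known, and $G\le\binom m\kappa$ otherwise.

For fixed $\kappa$, this bound is polynomial in $m$. It covers known additive rewards $r_h\in[0,1]$ through $R^*=H^{-1}\sum_hr_h$. It does not conflict with the lower bound of [21], which concerns algorithms that see states only through a given class of optimal value functions and policies. Our algorithm evaluates features and rewards on spliced histories.

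### 7.3 Lower Bounds

**Proposition 7.3.** Let $d,A\ge2$, $\kappa\ge1$ and $K\ge d^\kappa A$. There is a family of factored low-rank MDPs with known parents, a known reward, $m=\kappa$, $H=\kappa\lceil\log_2d\rceil+1$ and $|\Phi|=d^\kappa A$ on which every algorithm has worst-case expected regret $\Omega(\sqrt{d^\kappa AK})$.

**Proposition 7.4.** There is a family of rank-one MDPs with $H=A=2$, a common known feature and a common known trajectory reward, with the following property. For every finite policy set $\Pi$, some MDP in the family has $J^*-J(\pi)>1/4$ for all $\pi\in\Pi$.

Finite covers of the kernels in total variation, or of the optimal value functions in supremum norm, would yield a finite set of nearly optimal policies. Bounds stated through such covers are therefore infinite on this family. Both propositions are proved in Appendix C.

## 8 Conclusion

In low-rank MDPs and in factored low-rank MDPs, a feature class can replace a model class when learning from general trajectory rewards, and the regret remains $\widetilde O(\sqrt K)$.

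The result is statistical: the algorithm takes time exponential in the horizon. We do not claim that the powers of $d$, $H$ and $\ell$ are optimal, and earlier bounds can be smaller when a small model class is available or when the MDP is unfactored with additive rewards.

## A General Framework: Proof of Theorem 6.4

By the maximal Azuma–Hoeffding inequality and a union bound over at most $K^2$ rounds, with probability at least $1-\delta$,
$$\Big|\sum_{i\le k}\big(J(\pi^i)-y^i\big)\Big|\le\sqrt{n\iota}\quad\text{in every round and for every }k.\tag{2}$$
Assume (2) and Conditions 6.1–6.3.

**The baseline is accurate.** We show by induction that each phase starts with
$$J^*-4\Gamma/\sqrt n\le\underline J\le J^*.\tag{3}$$
This holds for $n=1$. In a clean round, Conditions 6.1 and 6.2 together with (2) give, for every $k$,
$$\sum_{i\le k}(J^*-y^i)\le H+\xi\sqrt n+\sqrt{n\iota}\le\Gamma\sqrt n.$$
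Since $\underline J\le J^*$, a clean round runs all $n$ planned episodes, and its mean feedback is at least $J^*-\Gamma/\sqrt n$.

By Condition 6.3, one of the $T+1$ rounds is clean, so $\bar y\ge J^*-\Gamma/\sqrt n$. By (2), $\bar y\le J^*+\Gamma/\sqrt n$. The new baseline therefore lies in $[J^*-2\Gamma/\sqrt n,\ J^*]$, which is (3) for $4n$.

**Regret of one phase.** In any round, clean or not, the stopping rule ensures that $\sum_i(\underline J-y^i)\le\Gamma\sqrt n+1$. By (2) and (3), the policies planned in the round satisfy
$$\sum_i\big(J^*-J(\pi^i)\big)\le4\Gamma\sqrt n+(\Gamma\sqrt n+1)+\sqrt{n\iota}\le7\Gamma\sqrt n.$$
These policies are run once when planned and $H$ times in each later round of the phase. Step 1 thus costs at most $7M\Gamma\sqrt n$, and so does Step 2. Step 2 also makes the phase last at least $Mn$ episodes.

**Summation.** Since $M\ge4$, episode $K$ falls in a phase with $n=4^p\le K$. If $p\ge1$, the preceding phase was completed, so $M4^{p-1}\le K$. The same inequality holds for $p=0$, because $M\le K$. Every episode has nonnegative regret, so
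$$\mathrm{Regret}(K)\le14M\Gamma\,2^{p+1}\le56\Gamma\sqrt{MK}.$$
Finally, $M\le H(T+1)^2$. ∎

## B Estimation by the Committee LSR Approach: Proof of Theorem 6.5

### B.1 Least Squares with Unknown Features

Fix a round and a step $h$, and write $\mathcal D_h=\{(u^i,o^i)\}$. Let $X_\phi$ be the matrix with rows $\phi(u^i)^\top$. Let $\mathsf P_\phi$ be the orthogonal projection onto the joint column span of $X_\phi$ and $X_{\phi_h^*}$. For a test $g$, put $\eta_i=g(o^i)-P_hg(u^i)$. Call $g$ *regular* if $\|\mathsf P_\phi\eta\|\le\rho$ for all $\phi\in\Phi_h$.

**Lemma B.1 (Accuracy of the vote).** Suppose that $\phi_h^*\in\widehat\Phi_h$ and that $g$ is regular. Then $\phi_h^*$ fits $g$. If in addition $g$ is not contested, then
$$|\widehat P_hg(u)-P_hg(u)|\le\beta W_{\phi_h^*}(u)\quad\text{for every }u.$$

*Proof.* Fix a member $\phi$, and put $\hat\theta=\hat\theta_\phi(g)$ and $r=X_\phi\hat\theta-X_{\phi_h^*}\theta_g$. Regularity gives $\langle\eta,r\rangle\le\rho\|r\|$, so
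$$\mathrm{Err}_\phi(g)\ge\|\eta\|^2-2\rho\|r\|+\|r\|^2+\lambda\|\hat\theta\|^2\ge\|\eta\|^2-\rho^2.\tag{4}$$
Choosing $\theta=\theta_g$ shows that $\mathrm{Err}_{\phi_h^*}(g)\le\|\eta\|^2+\lambda d$. Hence $\phi_h^*$ fits $g$.

If $\phi$ fits $g$, then $\mathrm{Err}_\phi(g)\le\|\eta\|^2+\lambda d+\gamma$. Combining this with (4) and $2\rho\|r\|\le\|r\|^2/2+2\rho^2$ gives
$$\|(\hat\theta,-\theta_g)\|^2_{\Sigma_{\phi,\phi_h^*}}=\|r\|^2+\lambda\|\hat\theta\|^2+\lambda\|\theta_g\|^2\le4\rho^2+3\lambda d+2\gamma\le\beta^2.$$
By Cauchy–Schwarz, $|\phi(u)^\top\hat\theta-P_hg(u)|\le\beta w_{\phi,\phi_h^*}(u)$.

If $g$ is not contested, at least $3N/4$ members fit it. Also, at least $N-\lceil N/4\rceil+1>3N/4$ members have $w_{\phi,\phi_h^*}(u)\le W_{\phi_h^*}(u)$. More than half of the predictions therefore lie within $\beta W_{\phi_h^*}(u)$ of $P_hg(u)$, and so does their median. ∎

Let $\mathcal B$ be the set of trajectories for which the test $g_{u_h}^c$ is not regular for some step $h$ and some candidate $c$.

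**Lemma B.2 (Most trajectories are regular).** Condition on everything before the round. With probability at least $1-e^{-\iota}$ over the fresh data, $\mathbb P_\pi(\mathcal B)\le e^{-\iota}$ for all policies $\pi$ simultaneously.

*Proof.* Fix a trajectory, a step $h$ and a candidate $c$. The test $g_{u_h}^c$ depends on the fresh data only through $\mathcal D_{h+1},\dots,\mathcal D_H$, which are independent of $\mathcal D_h$. Condition on these datasets and on the points $u^i$ of $\mathcal D_h$. The $\eta_i$ are then independent and centered, and each lies in an interval of length one.

The unit sphere in the range of $\mathsf P_\phi$ has a $1/2$-net of size at most $5^{2d}$. Hoeffding's inequality on this net gives
$$\mathbb P(\|\mathsf P_\phi\eta\|>\rho)\le5^{2d}e^{-\rho^2/2}.$$
Let $\nu$ be the law of the trajectory under uniformly random actions. Fubini's theorem and a union bound over $h$, $c$ and $\phi$ give
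$$\mathbb E\,\nu(\mathcal B)\le H|\Phi|^{H+1}|\mathcal R|\,5^{2d}e^{-\rho^2/2}\le A^{-H}e^{-2\iota}.$$
By Markov's inequality, $\nu(\mathcal B)\le A^{-H}e^{-\iota}$ with probability at least $1-e^{-\iota}$. The trajectory law of any policy has density $\prod_h|\mathcal A_h|\pi_h(a_h\mid x_h)\le A^H$ with respect to $\nu$, which proves the claim. ∎

### B.2 The Good Event

For $\phi\in\Phi_h$, define
$$\overline\Sigma_\phi=\lambda I+\sum_{\pi\in\mathcal L}\mathbb E_\pi\big[v_{\phi,\phi_h^*}(u_h)\,v_{\phi,\phi_h^*}(u_h)^\top\big],$$
where $\mathcal L$ is the list at the start of the round. We require four events in each round. Their failure probabilities are conditional on the past.

**(E1)** The conclusion of Lemma B.2 holds, and no planned trajectory lies in $\mathcal B$. This fails with probability at most $(1+K)e^{-\iota}$.

**(E2)** $\Sigma_{\phi,\phi_h^*}\succeq\overline\Sigma_\phi/2$ for all $h$ and $\phi$. To verify this, write $\lambda I$ as $8\iota$ copies of $2I$ and conjugate every summand by $\overline\Sigma_\phi^{-1/2}$. The resulting summands have norm at most $1/(8\iota)$, and their means sum to $I$. By Lemma D.2, the event fails with probability at most $2dH|\Phi|e^{-\iota}$.

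**(E3)** Both inequalities of Lemma D.1 hold for each of the following sequences:

- $w_{\phi,\psi}(u_h^k)^2$, for every $h,\phi,\psi$;
- the indicator that episode $k$ is contested;
- $|R^k-R^*|(\tau^k)$, where $R^k$ is the reward in $c^k$.

This fails with probability at most $2(H|\Phi|^2+2)e^{-\iota}$.

**(E4)** For all $k$ and $R\in\mathcal R$, with $\Delta_i=(R-R^*)(\tau^i)$,
$$\sum_{i\le k}2\Delta_i\big(y^i-R^*(\tau^i)\big)\le\tfrac12\sum_{i\le k}\Delta_i^2+\iota_R.$$
By Hoeffding's lemma, Ville's inequality and a union bound over $\mathcal R$, this fails with probability at most $e^{-\iota}$.

The total failure probability per round is at most $11dHK|\Phi|^2e^{-\iota}\le\delta/K^2$. So (E1)–(E4) hold in all rounds with probability at least $1-\delta$. We assume them from now on.

### B.3 Concentration Condition

A committee shrinks only through a test on a planned trajectory, and every such test is regular by (E1). By Lemma B.1 and induction over rounds, $\phi_h^*$ never leaves its committee.

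Recall that $P_hg\in[0,1]$ for every test. On any trajectory outside $\mathcal B$, Lemma B.1 therefore gives
$$e_h^{c^*}(u_h)\ge0,\qquad e_h^c(u_h)\le\beta\big(W_{\psi_h}+W_{\phi_h^*}\big)(u_h)+\mathbf 1\{g_{u_h}^c\text{ is contested}\}.\tag{5}$$
All residuals lie in $[-1,1]$. Applying Lemma 5.1 to $c^*$ and an optimal policy yields
$$V_1^{c^*}\ge J^*-He^{-\iota}\ge J^*-H/K.$$
This is Condition 6.1.

By (E4), the squared loss of any $R$ exceeds that of $R^*$ by at least $\frac12\sum_i\Delta_i^2-\iota_R$. Thus $R^*$ is always active, and
$$\sum_{i<k}(R^k-R^*)^2(\tau^i)\le4\iota_R\quad\text{for every }k.\tag{6}$$

### B.4 Elliptical Potential Condition

**Lemma B.3 (Coverage of a scope).** Let $z(u_h)$ be the variables in a scope. There is a probability measure with respect to which the law of $z(u_h)$ has density at most $d^\kappa A$ under every policy.

*Proof.* Fix a step $j$. The closure of the range of $\phi_j^*$ is compact, and $v^\top\mu_j$ is a probability measure for every $v$ in it. From this closure, choose a basis $v_1,\dots,v_r$ of its span with maximal volume. By Cramer's rule, every $\phi_j^*(u)$ has coefficients in $[-1,1]$ in this basis. Hence
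$$P_j(\cdot\mid u)\le\sum_{i\le r}v_i^\top\mu_j\le d\,\bar\mu_j,\qquad\text{where }\ \bar\mu_j=\frac1r\sum_{i\le r}v_i^\top\mu_j.$$
The conditional law of an action is at most $A$ times the uniform law. Integrating out the variables of the scope in reverse time order bounds their joint law by $d^\kappa A$ times a product of probability measures. ∎

The width $w_{\phi,\psi}$ reads two scopes. The next lemma lets us pay for only one of them.

**Lemma B.4 (Partially linear potential).** Let $q^1,\dots,q^n$ be laws of $u$. Suppose that $z=z(u)$ has density $p^k\le C_0$ under $q^k$, with respect to a common probability measure, and that $C_0\ge d$. Let $\phi(u)$ lie in the unit ball of $\mathbb R^d$, and let
$$f^k(u)=F^k(z)+B^k\phi(u),\qquad\|F^k(z)\|\le1,\quad\|B^k\|\le1.$$
If $\sum_{i\le k}\mathbb E_{q^i}\|f^k\|^2\le b$ for all $k$, then
$$\sum_k\mathbb E_{q^k}\|f^k\|\le2\sqrt{(b+4)\,C_0\,n\log(1+n)}.$$

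*Proof.* Put $q^{\le k}=\sum_{i\le k}q^i$ and $p^{\le k}=\sum_{i\le k}p^i$. Let $\bar\phi^k(z)$ be the conditional mean of $\phi$ given $z$ under $q^{\le k}/k$. Write
$$f^k=\bar f^k+B^k\zeta^k,\qquad\bar f^k=F^k+B^k\bar\phi^k,\qquad\zeta^k=\phi-\bar\phi^k.$$
The two parts are orthogonal in $L^2(q^{\le k})$, so each has squared norm at most $b$.

For the first part, $\|\bar f^k\|\le2$ and Cauchy–Schwarz give
$$\big(\mathbb E_{q^k}\|\bar f^k\|\big)^2\le(b+4)\int\frac{(p^k)^2}{1+p^{\le k}}.$$
By Jensen's inequality, these integrals sum to at most
$$C_0\int\log(1+p^{\le n})\le C_0\log(1+n).$$

For the second part, let $\Lambda^0=I$ and $\Lambda^k=I+\int\zeta^k\zeta^{k\top}dq^{\le k}$. The conditional mean minimizes the residual second moment in the semidefinite order, so
$$\Lambda^k\succeq\Lambda^{k-1}+\mathbb E_{q^k}\zeta^k\zeta^{k\top}.$$
Also $\|B^k\Lambda^kB^{k\top}\|\le1+b$. Therefore
$$\big(\mathbb E_{q^k}\|B^k\zeta^k\|\big)^2\le(b+1)\operatorname{tr}\big((\Lambda^k)^{-1}(\Lambda^k-\Lambda^{k-1})\big)\le(b+1)\log\frac{\det\Lambda^k}{\det\Lambda^{k-1}}.$$
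The logarithms sum to at most $d\log(1+n)$, since $\Lambda^n\preceq(1+n)I$. Applying Cauchy–Schwarz over $k$ to each part finishes the proof. ∎

*Proof of Condition 6.2.* Consider any initial segment of a clean round, and fix $h$. Let $\chi^k$ be a member of $\widehat\Phi_h$ that is active at the start of episode $k$.

At each $u$, at least $N/4$ members satisfy $w_{\phi,\chi^k}(u)\ge W_{\chi^k}(u)$. Fewer than $N/8$ members form a stale pair with $\chi^k$. Hence
$$W_{\chi^k}(u)\le\frac8N\sum_{\phi\in\widehat\Phi_h}w_{\phi,\chi^k}(u)\,\mathbf 1\{(\phi,\chi^k)\text{ is not stale before episode }k\}.\tag{7}$$

Fix $\phi$ and a scope. Consider the episodes $k$ in which $\chi^k$ has this scope and $(\phi,\chi^k)$ is not stale. For each of them, (E3) gives
$$\sum_{i\le k}\mathbb E_{\pi^i}w_{\phi,\chi^k}^2\le8\iota+1.$$
Apply Lemma B.4 to this subsequence, with $f^k=\Sigma_{\phi,\chi^k}^{-1/2}v_{\phi,\chi^k}$ and $b=8\iota+1$. Lemma B.3 permits $C_0=d^\kappa A$, and $b+4\le10\iota$. Summing over the $G$ scopes by Cauchy–Schwarz and using (7), we obtain
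$$\sum_k\mathbb E_{\pi^k}W_{\chi^k}(u_h)\le16\sqrt{10\,C\iota n\log(1+K)}\le51\sqrt{C\iota n\log(1+K)}.$$

In a clean round this bound applies both to the $h$-th component of $c^k$ and to $\phi_h^*$. By (E3), the conditional probabilities of a contested episode sum to at most $2+2\iota$. Lemma 5.1, (5) and (E1) now give
$$\sum_k\big(V_1^{c^k}-\mathbb E_{\pi^k}R^k\big)\le102H\beta\sqrt{C\iota n\log(1+K)}+H(3+2\iota).$$
For the reward error, (6), Lemma D.3 and (E3) give
$$\sum_k\mathbb E_{\pi^k}|R^k-R^*|\le2\sqrt n+12\sqrt{d_E\iota_Rn}+2\iota.$$
Since $\iota\ge3$ and $\beta^2\ge96\iota$,
$$H(3+2\iota)+2+2\iota\le6H\iota\le H\beta\sqrt{C\iota\log(1+K)}.$$
Adding the two error bounds therefore gives at most $\xi\sqrt n$. ∎

### B.5 Few Restarts Condition

The reward $R^*$ is always active, and a stale pair remains stale until the round ends. So a round that is not clean either contains a contested episode or ends with some $\phi_h^*$ inactive.

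A contested episode shrinks one committee to less than $3/4$ of its size. This happens at most $\log_{4/3}|\Phi|$ times for each $h$. In particular, each committee takes at most $1+\log_{4/3}|\Phi|$ values.

Next, suppose that $(\phi,\phi_h^*)$ is stale at the end of a round. Let
$$S=\sum_k\mathbb E_{\pi^k}\big[v_{\phi,\phi_h^*}v_{\phi,\phi_h^*}^\top\big]$$
be the amount that this round adds to $\overline\Sigma_\phi$. By (E3) and then (E2),
$$\iota<\sum_k\mathbb E_{\pi^k}w_{\phi,\phi_h^*}^2=\operatorname{tr}\big(\Sigma_{\phi,\phi_h^*}^{-1}S\big)\le2\operatorname{tr}\big(\overline\Sigma_\phi^{-1}S\big).$$
Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$, the round at least doubles $\det\overline\Sigma_\phi$.

Within a phase, $\mathcal L$ has at most $K^2$ entries, so $\lambda I\preceq\overline\Sigma_\phi\preceq\lambda(1+K^2)I$. For each $\phi$, the determinant can thus double at most $2d\log_2(1+K^2)$ times in the phase.

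A round that ends with $\phi_h^*$ inactive doubles this determinant for at least $N/8$ members. Hence there are at most $16d\log_2(1+K^2)$ such rounds for each phase, step and value of the committee.

Summing over steps and committee values, and adding the rounds with a contested episode, gives at most $T$ rounds. This is Condition 6.3.

Finally, $\iota=\widetilde O(\ell)$, $\beta^2+\iota_R=\widetilde O(D)$ and $T=\widetilde O(Hd\ell)$. Substituting these into Theorem 6.4 yields (1). ∎

## C Proofs of the Lower Bounds

*Proof of Proposition 7.3.* We embed a bandit in the standard way. All coordinates take values in $\{0,\dots,d-1\}$ and start at $0$. For each $j\in[\kappa]$ in turn, spend $\lceil\log_2d\rceil$ steps applying
$$s[j]\leftarrow\big(2s[j]+\mathbf 1\{a=1\}\big)\bmod d,$$
while the other coordinates are copied. The agent can reach any state in this way.

In the last step, $s[1]$ is replaced by a Bernoulli variable with mean
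$$\tfrac12+\epsilon\,\mathbf 1\{(s,a)=(s^*,a^*)\},\qquad \epsilon=\tfrac14\sqrt{d^\kappa A/K}.$$
The reward is this bit. For each factor, take the feature to be the probability vector of its next value, and take the measures to be point masses. Only $(s^*,a^*)$ is unknown, so $|\Phi|=d^\kappa A$.

Each episode is one pull of a Bernoulli bandit with $d^\kappa A$ arms, in which one arm has mean $1/2+\epsilon$ and the others have mean $1/2$. The proof of [3, Theorem 5.1] shows that every algorithm has expected regret $\Omega(\sqrt{d^\kappa AK})$ when that arm is chosen uniformly. ∎

*Proof of Proposition 7.4.* Let the actions be $0$ and $1$, and index the MDPs by $n\in\mathbb N$ and $f\in\{0,1\}^n$. Whatever the actions, $s_2$ is uniform on $[n]$ and $s_3$ is the string $f$. Both kernels have the constant feature $1$. The reward is $1$ if $a_2$ equals entry $s_2$ of the string $s_3$, and $0$ otherwise. Thus $J^*=1$.

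Fix a policy $\pi$ and draw $f$ uniformly. Then $J(\pi)$ is an average of $n$ independent $[0,1]$-valued variables with mean $1/2$, so $\mathbb P(J(\pi)\ge3/4)\le e^{-n/8}$. For $n>8\log|\Pi|$, a union bound leaves some $f$ with $J(\pi)<3/4$ for all $\pi\in\Pi$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** Let $X_k\in[0,1]$ be adapted, with conditional means $\bar X_k$. With probability at least $1-2e^{-\iota}$, for all $k$,
$$\sum_{i\le k}\bar X_i\le2\sum_{i\le k}X_i+2\iota,\qquad\sum_{i\le k}X_i\le2\sum_{i\le k}\bar X_i+\iota.$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum_i(\bar X_i/2-X_i)$ and $\exp\sum_i(X_i-2\bar X_i)$ are supermartingales. Apply Ville's inequality to each. ∎

**Lemma D.2 (Matrix Chernoff bound [22]).** Let $Y_i$ be independent positive semidefinite $p\times p$ matrices with $\|Y_i\|\le r$ and $\sum_i\mathbb EY_i=I$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le\tfrac12\Big)\le p\,e^{-1/(8r)}.$$

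**Lemma D.3 (Eluder potential, after [20]).** Let $n\le K$, $b\ge1$ and $R^1,\dots,R^n\in\mathcal R$. If $\sum_{i<k}(R^k-R^*)^2(\tau^i)\le b$ for all $k\le n$, then
$$\sum_{k\le n}|R^k-R^*|(\tau^k)\le\sqrt n+2\sqrt{2b\,d_E\,n}.$$

*Proof.* Fix $\epsilon\in[1/\sqrt K,1]$ and create $\lfloor b/\epsilon^2\rfloor+1$ empty lists. Process in order the indices $k$ with $|R^k-R^*|(\tau^k)>\epsilon$. Append $\tau^k$ to a list on which the sum of $(R^k-R^*)^2$ is at most $\epsilon^2$. Such a list exists because the total over all lists is at most $b$.

By the definition of $d_E$, each list ends with at most $d_E$ entries. So there are at most $\min\{n,\,2bd_E/\epsilon^2\}$ such indices. Integrating this count over $\epsilon$ gives at most $2\sqrt{2bd_En}$. The range $\epsilon<1/\sqrt K$ contributes at most $n/\sqrt K\le\sqrt n$. ∎
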